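# Worst-case slowdown and breakdown of mass lumping preconditioners for discrete fourth order parabolic problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask how much mass lumping can cost as a preconditioner for a mixed fourth order parabolic problem whose two diffusion coefficients are proportional only up to a factor $\kappa$. We consider linear elements in dimension $d\ge2$, Dirichlet conditions, exactly applied preconditioners, and diagonally weighted residuals. When both mass matrices are lumped, we find the exact worst-case convergence factor of GMRes over all meshes, time steps and matrix-valued coefficients. The worst-case iteration count is $(d+2)^{(\pi/8+o(1))\kappa^{1/4}}$, although the condition number is $O(\kappa^{1/2})$. When only one mass matrix is lumped, the preconditioner is invertible for all these problems if and only if $\sinh(\frac14\log\kappa)\sinh(\frac14\log(d+2))\le1$. The extremal problems have uniform meshes and high-contrast coefficients. In two dimensions, both failures also occur for scalar coefficients, with other constants.

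## 1 Introduction

Fourth order parabolic equations describe thin films, surface diffusion and phase separation. An implicit time step, discretized by mixed finite elements, gives a two-by-two block system with two stiffness matrices and two mass matrices. The two diffusion coefficients have different physical origins and are usually not proportional.

Many preconditioners are available for such systems. Bänsch, Morin and Nochetto [4] used operator splitting. Axelsson, Boyanova, Kronbichler, Neytcheva and Wu [2] studied block preconditioners for two-phase problems. Brenner, Diegel and Sung [6] analyzed a block diagonal preconditioner for constant mobility.

The work closest to ours is by Zheng, Chen, Hu, Chen, Nochetto and Xu [15]. They introduced a preconditioner $\mathcal B$ with both mass matrices lumped, and a preconditioner $\tilde{\mathcal B}$ with one lumped. They bounded the spectra when $\tau\ge Ch^2$, where $\tau^2$ is the time step and $C$ depends on the coefficients. For $\tilde{\mathcal B}$ and proportional coefficients they removed this restriction. In their experiments both preconditioners are robust, and $\tilde{\mathcal B}$ is the better one for small $\tau$. Recently, Dabetić [8] bounded the condition numbers of lumped preconditioners in finite element exterior calculus, and noted that such bounds do not control GMRes.

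In this work, we determine how badly $\mathcal B$ and $\tilde{\mathcal B}$ can behave when the coefficients are proportional up to a factor $\kappa$. For linear elements, Dirichlet conditions, exact solves and the residual norm (3.1), we prove the following.

1. For matrix-valued coefficients, the worst-case GMRes factor of $\mathcal B$ is exactly
$$\theta=\tanh\frac{\pi\log(d+2)}{8\omega},\qquad \omega=\arctan\frac{2}{\kappa^{1/4}+\kappa^{-1/4}}. \tag{1.1}$$
The closure of the set of possible eigenvalues is an explicit union of two discs.
2. In the same class, $\tilde{\mathcal B}$ can be singular if and only if
$$\kappa>\kappa_*=\left(\frac{(d+2)^{1/4}+1}{(d+2)^{1/4}-1}\right)^4. \tag{1.2}$$
Here $\kappa_*=577+408\sqrt2\approx1154$ for $d=2$, and $\kappa_*\approx644$ for $d=3$. For $\kappa<\kappa_*$, GMRes converges uniformly.
3. For $d=2$ and $\kappa\ge2\cdot10^5$, scalar coefficients suffice to make $\tilde{\mathcal B}$ singular, and to make the worst-case factor of $\mathcal B$ at least $\tanh(\kappa^{1/4}/144)$.

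In the extremal problems each coefficient has high contrast, and only their ratio is bounded. For the slowdown of $\mathcal B$, Theorem 3 gives a complement: on quasi-uniform meshes, and in a suitable norm, bounded contrast of one coefficient gives a rate independent of the other.

Several of our tools are known. Acceleration by conformal mapping is classical [11], and so are lower bounds from potential theory [9]. Our test vectors are an instance of T-coercivity [5]. The variables $v\pm iu$ are standard for equal diagonal blocks, see [13]. The use of stiff inclusions to imitate a prescribed energy is familiar from homogenization [7]. Products of four positive definite matrices are known to admit negative eigenvalues [1, 3], and (1.2) is a sharp quantitative statement of this kind.

Section 2 introduces the model problem and Section 3 the preconditioners. Upper bounds are proved in Section 4 and lower bounds in Section 5.

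## 2 Model Problem and Discretization

### 2.1 Model problem

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded Lipschitz polyhedron and let $\tau>0$. We consider
$$u-\tau\operatorname{div}(a\nabla v)=f,\qquad \tau\operatorname{div}(b\nabla u)+v=g\quad\text{in }\Omega,\qquad u=v=0\quad\text{on }\partial\Omega.$$
The coefficients are bounded symmetric matrix functions, positive definite almost everywhere. We say that the *mismatch* is at most $\kappa\ge1$ if, for some constant $\alpha>0$,
$$\kappa^{-1/2}\alpha^2a\le b\le\kappa^{1/2}\alpha^2a. \tag{2.1}$$
For scalar coefficients the least such $\kappa$ is $\sup(b/a)/\inf(b/a)$.

### 2.2 Finite element discretization

We use continuous linear elements on any conforming simplicial mesh. Let $A,B$ be the stiffness matrices of $a,b$, let $M$ be the mass matrix, and let $\bar M=\operatorname{diag}(\int\phi_i)$ be its lumped version. Put $\gamma=1/(d+2)$. On a simplex $K$,
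$$\bar M_K=\frac{|K|}{d+1}I,\qquad M_K=\frac{|K|}{d+1}\big(\Pi+\gamma(I-\Pi)\big), \tag{2.2}$$
where $\Pi$ is the orthogonal projection onto constant vectors. Hence, as in [14],
$$\gamma\bar M<M\le\bar M. \tag{2.3}$$
The first inequality is strict. Indeed, equality for a vector forces its vertex values to sum to zero on every simplex. Starting at the boundary and passing through facets, we find that all values vanish.

## 3 Mass Lumping Preconditioners

The system matrix and the two preconditioners of [15] are
$$\mathcal A=\begin{pmatrix}\tau A&M\\M&-\tau B\end{pmatrix},\qquad
\mathcal B=\begin{pmatrix}\tau A&\bar M\\\bar M&-\tau B\end{pmatrix},\qquad
\tilde{\mathcal B}=\begin{pmatrix}\tau A&M\\\bar M&-\tau B\end{pmatrix}.$$
We use full GMRes with right preconditioning and the residual norm
$$\big(\alpha f^T\bar M^{-1}f+\alpha^{-1}g^T\bar M^{-1}g\big)^{1/2}. \tag{3.1}$$
In all examples of Section 5, this is a multiple of the Euclidean norm.

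Multiply the three matrices on both sides by $\operatorname{diag}(\alpha^{1/2}\bar M^{-1/2},\alpha^{-1/2}\bar M^{-1/2})$, absorb $\tau$ into $A$ and $B$, and keep the same letters. Then (3.1) becomes the Euclidean norm $\|\cdot\|$, and
$$\bar M=I,\qquad e^{-2\rho}A\le B\le e^{2\rho}A,\qquad \rho=\tfrac14\log\kappa .$$
We also set $\beta=\frac14\log(d+2)$. Then $\cot\omega=\cosh\rho$ and $0<\omega\le\pi/4$. Moreover, $\kappa\le\kappa_*$ is equivalent to $\sinh\rho\sinh\beta\le1$.

By (2.3), $Q=(I-M)/(1-\gamma)$ and $P=I-Q$ are positive semidefinite. For $\zeta\in\mathbb C$ put $N(\zeta)=P+\zeta Q$ and
$$\mathcal K(\zeta)=\begin{pmatrix}A&N(\zeta)\\N(\zeta)&-B\end{pmatrix},\qquad
\tilde{\mathcal K}(\zeta)=\begin{pmatrix}A&M\\N(\zeta)&-B\end{pmatrix},\qquad
\mathcal Q=\begin{pmatrix}0&Q\\Q&0\end{pmatrix}.$$
Both pencils equal $\mathcal A$ at $\zeta=\gamma$. At $\zeta=1$ they equal $\mathcal B$ and $\tilde{\mathcal B}$, respectively. Also,
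$$\mathcal A-\lambda\mathcal B=(1-\lambda)\mathcal K(\zeta),\qquad \zeta=\frac{\gamma-\lambda}{1-\lambda},\qquad \lambda=\frac{\gamma-\zeta}{1-\zeta}. \tag{3.2}$$

## 4 Convergence Analysis of Preconditioned GMRes Method

Let $R$ be the preconditioned matrix. The $k$th residual $r_k$ minimizes $\|p(R)r_0\|$ over polynomials of degree at most $k$ with $p(0)=1$. For real data, allowing complex coefficients does not change the minimum. We begin with two lemmas.

**Lemma 1 (Continuation estimate).** *Let $\mathcal L$ be $\mathcal K$ or $\tilde{\mathcal K}$, let $R=\mathcal A\mathcal L(1)^{-1}$, and fix an operator norm.*

*(i) Let $\psi$ be analytic in the unit disc, with $\psi(0)=1$ and $\psi(\vartheta)=\gamma$ for some $\vartheta\in(0,1)$. Suppose that $\mathcal L(\psi(t))$ is invertible and $\|\mathcal A\mathcal L(\psi(t))^{-1}\|\le C_0/(1-|t|)$ for $|t|<1$. Then for each $k\ge1$ there is a polynomial $p_k$ of degree at most $k$ with $p_k(0)=1$ and*
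$$\|p_k(R)\|\le\frac{eC_0(k+1)}{(1-\vartheta)^2}\,\vartheta^k .$$

*(ii) Suppose instead that $\mathcal L(\zeta)$ is invertible and $\|\mathcal L'\mathcal L(\zeta)^{-1}\|\le C_0$ for $\zeta\in[\gamma,1]$, where $\mathcal L'=d\mathcal L/d\zeta$. Then there are such polynomials with $\|p_k(R)\|\le C\vartheta^k$, where $C$ and $\vartheta<1$ depend only on $C_0$ and $d$.*

*Proof.* (i) Write $F(t)=\mathcal A\mathcal L(\psi(t))^{-1}=\sum_jF_jt^j$. Since $\mathcal L$ is affine, for small $t$ we have
$$F(t)=R\sum_{n\ge0}\Big(\frac{1-\psi(t)}{1-\gamma}\Big)^n(I-R)^n .$$
Thus $F_j=Rq_j(R)$ with $\deg q_j\le j$. Put $p_k(z)=1-z\sum_{j<k}\vartheta^jq_j(z)$. Because $F(\vartheta)=I$, we get $p_k(R)=\sum_{j\ge k}\vartheta^jF_j$. Cauchy's estimate on $|t|=j/(j+1)$ gives $\|F_j\|\le eC_0(j+1)$, and summation proves the claim.

(ii) By a Neumann series, the hypothesis holds with $2C_0$ on the open $1/(2C_0)$-neighborhood of $[\gamma,1]$. Hence $\mathcal A\mathcal L(\zeta)^{-1}=I+(\gamma-\zeta)\mathcal L'\mathcal L(\zeta)^{-1}$ is bounded there. Apply (i) to a Riemann map onto this neighborhood, and enlarge $\vartheta$ to absorb the factor $k+1$. ∎

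**Lemma 2 (Comparable matrices).** *Let $X,Y$ be symmetric positive definite with $e^{-2s}X\le Y\le e^{2s}X$. For real $\varphi$ and complex vectors $u,v$,*
$$|u^*(e^{-i\varphi}X-e^{i\varphi}Y)v|\le2(\sinh^2s+\sin^2\varphi)^{1/2}\|v\|_X\|u\|_Y .$$

*Proof.* After a congruence, $X=\operatorname{diag}(e^{-s_j})$ and $Y=\operatorname{diag}(e^{s_j})$ with $|s_j|\le s$. The matrix on the left then has entries $-2\sinh(s_j+i\varphi)$, of modulus $2(\sinh^2s_j+\sin^2\varphi)^{1/2}$. Finally, $\sum_j|u_j||v_j|\le\|v\|_X\|u\|_Y$. ∎

### 4.1 Analysis with two lumped mass matrices

**Lemma 3 (Sector estimate).** *If $\zeta=|\zeta|e^{2i\varphi}\ne0$ and $|\varphi|<\omega$, then*
$$\|\mathcal K(\zeta)^{-1}\|\le\frac{\max(1,|\zeta|^{-1})}{\sin(\omega-|\varphi|)} .$$

*Proof.* Write $N=N(\zeta)$, $f=Av+Nu$ and $g=Nv-Bu$. Consider
$$\Phi=\operatorname{Re}\,e^{-i\varphi}\big[(v\cos\omega+u\sin\omega)^*f+(v\sin\omega-u\cos\omega)^*g\big].$$
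The test vector has the same norm as $(v,u)$, so $\Phi\le\|(v,u)\|\,\|(f,g)\|$.

The stiffness matrices contribute
$$\cos\omega\cos\varphi\,(\|v\|_A^2+\|u\|_B^2)+\sin\omega\,\operatorname{Re}u^*(e^{-i\varphi}A-e^{i\varphi}B)v .$$
This is nonnegative by Lemma 2, because $\cot\omega=\cosh\rho$ gives
$$\cos^2\omega\cos^2\varphi-\sin^2\omega\,(\sinh^2\rho+\sin^2\varphi)=\sin^2\omega-\sin^2\varphi>0 .$$

For the mass terms put $z_\pm=(v\pm iu)/\sqrt2$. Then
$$\sin\omega\,(u^*Nu+v^*Nv)+\cos\omega\,(v^*Nu-u^*Nv)=-ie^{i\omega}z_+^*Nz_++ie^{-i\omega}z_-^*Nz_- .$$
Since $e^{-i\varphi}N=e^{-i\varphi}P+|\zeta|e^{i\varphi}Q$, their contribution to $\Phi$ is
$$\sum_\pm\Big(\sin(\omega\mp\varphi)\,z_\pm^*Pz_\pm+|\zeta|\sin(\omega\pm\varphi)\,z_\pm^*Qz_\pm\Big).$$
As $P+Q=I$ and $\omega+|\varphi|<\pi/2$, this is at least $\sin(\omega-|\varphi|)\min(1,|\zeta|)\,\|(v,u)\|^2$. ∎

Let $\Lambda_\kappa$ be the closed set of points from which the segment $[\gamma,1]$ is seen under an angle of at least $2\omega$. It is the union of the two discs of radius $(1-\gamma)/(2\sin2\omega)$ that have this segment as a chord.

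**Theorem 1 (Upper bounds for $\mathcal A\mathcal B^{-1}$).** *If the mismatch is at most $\kappa$, then $R=\mathcal A\mathcal B^{-1}$ has its spectrum in $\Lambda_\kappa$, and*
$$\|R\|\|R^{-1}\|\le2(d+2)(1+\cosh^2\rho),\qquad
\frac{\|r_k\|}{\|r_0\|}\le\frac{20(k+1)}{\omega(1-\theta)^2}\,\theta^k .$$

*Proof.* The spectral inclusion follows from Lemma 3 and (3.2). Next,
$$R=I-(1-\gamma)\mathcal Q\mathcal K(1)^{-1},\qquad R^{-1}=I+(1-\gamma)\mathcal Q\mathcal K(\gamma)^{-1},$$
and $\|\mathcal Q\|\le1$. Hence $\|R\|\le2/\sin\omega$ and $\|R^{-1}\|\le1/(\gamma\sin\omega)$.

For the residual bound put $\nu=4\omega/\pi\le1$, $w=(1-t)/(1+t)$ and $\psi(t)=w^\nu$. This maps the unit disc onto the sector of Lemma 3, with $\psi(0)=1$ and $\psi(\theta)=\gamma$. For $\zeta=\psi(t)$, concavity of the sine gives
$$\sin(\omega-|\varphi|)=\sin\Big(\frac\nu2\Big(\frac\pi2-|\arg w|\Big)\Big)\ge\frac\nu2\cos\arg w=\frac\nu2\,\frac{1-|t|^2}{|1-t^2|}.$$
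Also $|\gamma-\zeta|\max(1,|\zeta|^{-1})\le2\max(|w|,|w|^{-1})$. Therefore
$$\|\mathcal A\mathcal K(\zeta)^{-1}\|\le1+\frac4\nu\,\frac{\max(|1-t|,|1+t|)^2}{1-|t|^2}\le\frac{9}{\nu(1-|t|)} .$$
Lemma 1(i) applies, and $9e/\nu<20/\omega$. ∎

### 4.2 Analysis with one lumped mass matrix

**Theorem 2 (Invertibility of $\tilde{\mathcal B}$).** *Let the mismatch be at most $\kappa$. If $\kappa\le\kappa_*$, then $\tilde{\mathcal B}$ is invertible. If $\kappa<\kappa_*$, then GMRes for $\mathcal A\tilde{\mathcal B}^{-1}$ satisfies $\|r_k\|\le C\vartheta^k\|r_0\|$, where $C$ and $\vartheta<1$ depend only on $\kappa$ and $d$.*

*Proof.* Let $\zeta\in[\gamma,1]$ and $N=N(\zeta)$, so that $M\le N\le e^{4\beta}M$. For real $u,v$ put $f=Av+Mu$ and $g=Nv-Bu$. With $\sigma=\sinh\rho$,
$$\begin{aligned}(\sigma e^\beta v+u)^Tf+(v-\sigma e^{-\beta}u)^Tg
={}&\sigma e^\beta\|v\|_A^2+\sigma e^{-\beta}\|u\|_B^2+u^T(A-B)v\\
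&+\|u\|_M^2+\|v\|_N^2+\sigma v^T(e^\beta M-e^{-\beta}N)u .\end{aligned}$$
The first line on the right is nonnegative by Lemma 2. The same lemma, with $X=e^\beta M$, $Y=e^{-\beta}N$ and $s=\beta$, bounds the last term in modulus by $2\sigma\sinh\beta\,\|u\|_M\|v\|_N$. For $\kappa<\kappa_*$ we obtain
$$\|\tilde{\mathcal K}(\zeta)^{-1}\|\le\frac{1+\sigma e^\beta}{\gamma(1-\sinh\rho\sinh\beta)},$$
and Lemma 1(ii) applies. For $\kappa=\kappa_*$, the strict inequality in (2.3) lets us replace $\beta$ by a smaller, mesh-dependent number. This proves invertibility. ∎

### 4.3 Analysis with one arbitrary coefficient

In this subsection only, we drop (2.1). Assume instead that the mesh is quasi-uniform and that $0<b_-I\le b\le b_+I$. By (2.2), the lumping error of a finite element function $w$ is at most $Ch^2|w|_1^2$. Take $\alpha=C_1\tau b_-/h^2$ in (3.1), with a small constant $C_1$. The inverse inequality then shows that the scaled matrices satisfy
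$$Q\le B\le\eta I,$$
where $\eta\ge1$ depends only on $b_+/b_-$, $d$ and the mesh constants.

**Theorem 3 (Arbitrary mobility).** *Under these assumptions, GMRes for $\mathcal A\mathcal B^{-1}$ with $r_0=(f_0,g_0)$ satisfies*
$$\|r_k\|\le C\vartheta^k\big(\|f_0\|^2+\|g_0\|_{B^{-1}}^2\big)^{1/2},$$
*where $C$ and $\vartheta<1$ depend only on $\eta$ and $d$.*

*Proof.* Denote the norm on the right by $\|\cdot\|_*$. Let $\zeta\in[\gamma,1]$, and let $\mathcal K(\zeta)(v,u)=(f,g)$ be real with $\|(f,g)\|_*=1$. From $N(\zeta)v=Bu+g$ and $\|v\|_A^2+\|u\|_B^2=v^Tf-u^Tg$ we get
$$\|v\|\le\gamma^{-1}\sqrt\eta\,(\|u\|_B+1),\qquad \|u\|_B^2\le\|v\|+\|u\|_B .$$
So $\|v\|$ and $\|u\|_B$ are bounded in terms of $\eta$ and $d$. Since $Q\le I$ and $Q\le B$, we have $\|Qu\|\le\|u\|_B$ and $\|Qv\|_{B^{-1}}\le\|v\|$. Thus $\|\mathcal Q\mathcal K(\zeta)^{-1}\|_*$ is bounded. Apply Lemma 1(ii) and $\|\cdot\|\le\sqrt\eta\,\|\cdot\|_*$. ∎

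The assumptions hold for the degenerate test problem of [15], where $7\le b\le13$.

## 5 Lower Bounds on Uniform Meshes

### 5.1 Reduction to small models

We use the Kuhn triangulation of $\mathbb R^d$. Its simplices have vertices $x,\ x+e_{j_1},\ \dots,\ x+e_{j_1}+\dots+e_{j_d}$, where $x\in\mathbb Z^d$ and $(j_1,\dots,j_d)$ is a permutation. On this mesh $\bar M=I$.

A *uniform problem* is a problem on a lattice cube with $\tau=1$ and elementwise constant coefficients satisfying (2.1) with $\alpha=1$. Shrinking the cube to the unit cube and multiplying $a,b$ by $h^2/\tau$ gives the same scaled matrices for any prescribed $\tau$.

An *inclusion* is a triple $(c,a_0,b_0)$ of elementwise constant, positive semidefinite coefficients such that

- $\kappa^{-1/2}a_0\le b_0\le\kappa^{1/2}a_0$;
- $c=I$ and $a_0=b_0=0$ outside some cube.

Let $\mathbb W$ be the space of compactly supported finite element functions $w$ with $c\nabla w=0$. Choose a basis of $\mathbb W$ that is orthonormal for the lumped inner product. In this basis, the stiffness forms of $a_0,b_0$ and the form $Q$ give matrices $(\hat A,\hat B,\hat Q)$.

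A *model* is a limit of such triples of a fixed order $n$. It is *scalar* if all coefficients used are scalar. A direct sum of models is a model, since the cubes can be placed apart.

We put hats on the matrices of Section 3 formed from a model. The matrix $\hat{\mathcal B}$ is invertible because $\hat A\hat B$ has nonnegative eigenvalues. We write $\hat R=\hat{\mathcal A}\hat{\mathcal B}^{-1}$ and
$$\Delta(\zeta_1,\zeta_2)=(-1)^n\det\begin{pmatrix}\hat A&\hat N(\zeta_1)\\\hat N(\zeta_2)&-\hat B\end{pmatrix}.$$
Throughout this section $R=\mathcal A\mathcal B^{-1}$, and $|p|$ is the sum of the moduli of the coefficients of $p$.

**Lemma 4 (Realization of models).** *Fix a model.*

*(i) Let $\hat r$ be a real unit vector, $k\ge1$ and $\epsilon>0$. There are a uniform problem and a real unit vector $r_0$ such that*
$$\|p(R)r_0\|\ge\|p(\hat R)\hat r\|-\epsilon|p|\qquad\text{whenever }\deg p\le k,$$
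*and every eigenvalue of $\hat R$ is within $\epsilon$ of an eigenvalue of $R$.*

*(ii) If $\Delta(\gamma,1)<0$, then $\tilde{\mathcal B}$ is singular for some uniform problem.*

*For a scalar model, these problems have scalar coefficients.*

*Proof.* By continuity we may assume that the model comes from a single inclusion. On a larger cube put
$$a=a_0+\epsilon'I+Lc,\qquad b=b_0+\epsilon'I+Lc .$$
These coefficients satisfy (2.1) with $\alpha=1$. Let the columns of $W$ be the chosen basis of $\mathbb W$, which is the kernel of the stiffness matrix of $c$. The matrices $W^TAW$ and $W^TBW$ are positive definite, do not depend on $L$, and tend to $\hat A,\hat B$ as $\epsilon'\to0$. By continuity again, we fix a small $\epsilon'>0$ and call them $\hat A,\hat B$.

Block inversion with respect to $\mathbb W\oplus\mathbb W^\perp$ gives, as $L\to\infty$,
$$A^{-1}\to W\hat A^{-1}W^T,\qquad B^{-1}\to W\hat B^{-1}W^T. \tag{5.1}$$

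(i) Write $\mathcal B=\mathcal S+\mathcal J$ with $\mathcal S=\operatorname{diag}(A,-B)$, and let $\mathcal W=\operatorname{diag}(W,W)$. By (5.1),
$$\mathcal B^{-1}=(I+\mathcal S^{-1}\mathcal J)^{-1}\mathcal S^{-1}\to\mathcal W\hat{\mathcal B}^{-1}\mathcal W^T .$$
Hence $R=I-(1-\gamma)\mathcal Q\mathcal B^{-1}$ has a limit $R_\infty$, and $\mathcal W^TR_\infty=\hat R\mathcal W^T$. Every eigenvalue of $\hat R$ is therefore an eigenvalue of $R_\infty$. For $r_0=\mathcal W\hat r$ we also have $\|p(R_\infty)r_0\|\ge\|p(\hat R)\hat r\|$. Now take $L$ large.

(ii) Up to the factor $(-1)^{\dim A}$, the determinant of $\tilde{\mathcal B}$ is $\det A\,\det B\,\det(I+A^{-1}MB^{-1})$, and likewise for the model. By (5.1), the last determinant tends to $\det(I+\hat A^{-1}\hat M\hat B^{-1})<0$. Fix a large $L$ and multiply $a,b$ by $s\ge1$. The function $\det(I+s^{-2}A^{-1}MB^{-1})$ is negative at $s=1$ and tends to $1$ as $s\to\infty$, so it has a zero. ∎

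**Lemma 5 (Lower bound for GMRes).** *Let $Z$ be the set of $\zeta$ such that $\Delta(\zeta,\zeta)=0$ for some model. Let $\psi$ be a conformal map of the unit disc that extends continuously to the closed disc, with values in the Riemann sphere. Suppose that $\psi(0)=1$, that $\psi(\vartheta)=\gamma$ with $\vartheta\in(0,1)$, and that $\psi$ maps the unit circle into the closure of $Z$. Then for every $k$ there are a uniform problem and a real $r_0\ne0$ with*
$$\|r_k\|\ge\tfrac12\vartheta^k\|r_0\| .$$
*If scalar models suffice in the hypothesis, the problem has scalar coefficients.*

*Proof.* The function $\lambda(t)=(\gamma-\psi(t))/(1-\psi(t))$ has a simple pole at $0$, is finite and continuous elsewhere on the closed disc, and vanishes at $\vartheta$. Let $\mu$ be the harmonic measure of the unit circle at $\vartheta$. For $\deg p\le k$, Poisson's formula for the analytic function $t^kp(\lambda(t))$ gives
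$$\mathcal I(p):=\int|p(\lambda(t))|^2\,d\mu(t)\ge\vartheta^{2k}|p(0)|^2 .$$
By the maximum principle, $\mathcal I$ is positive definite on this finite-dimensional space.

Approximate the integral by a finite sum, and move its nodes slightly. By (3.2), we find eigenvalues $\lambda_j$ of model matrices $\hat R_j$, and weights $\mu_j>0$ of sum one, such that
$$\sum_j\mu_j|p(\lambda_j)|^2\ge\tfrac34\mathcal I(p)\qquad\text{whenever }\deg p\le k .$$
Let $l_j$ be a unit vector with $l_j^T\hat R_j=\lambda_jl_j^T$. Normalizing the larger of its real and imaginary parts gives a real unit vector $y_j$ with $|l_j^Ty_j|^2\ge\frac12$. Thus $\|p(\hat R_j)y_j\|^2\ge\frac12|p(\lambda_j)|^2$.

For the direct sum of these models and $\hat r=\bigoplus_j\sqrt{\mu_j}\,y_j$, we get $\|p(\hat R)\hat r\|^2\ge\frac38\mathcal I(p)$. Since $\mathcal I$ is definite, Lemma 4(i) with small $\epsilon$ yields $\|p(R)r_0\|^2\ge\frac14\mathcal I(p)$ for all $p$ of degree at most $k$. ∎

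### 5.2 Matrix-valued coefficients

**Lemma 6 (Models of order two).** *Any real symmetric positive definite $2\times2$ matrices with $\kappa^{-1/2}\hat A\le\hat B\le\kappa^{1/2}\hat A$ form a model together with $\hat Q=\operatorname{diag}(0,1)$.*

*Proof.* Let $\chi$ be the finite element function with value $j-d/2$ at the nodes where $x_1+\dots+x_d\equiv j\pmod{d+1}$, $0\le j\le d$. On every simplex its vertex values are distinct and sum to zero.

On $[0,\ell]^d$, let $c$ be the orthogonal projection onto $(\nabla\chi)^\perp$. Put $c=I$ outside $[-1,\ell+1]^d$ and $c=0$ in the layer between.

On each simplex of $[0,\ell]^d$, a function in $\mathbb W$ is a combination of $1$ and $\chi$. Simplices with a common facet share at least two vertices, so the combination is the same throughout the cube. Hence $\mathbb W$ is spanned by the nodal restrictions of $1$ and $\chi$ to $[0,\ell]^d$.

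Orthonormalize these two functions in this order. By (2.2), on each inner simplex they are orthogonal for the lumped form, the form $Q$ annihilates the first, and it equals the lumped form on the second. The layer has $O(\ell^{d-1})$ simplices, while both squared norms are of order $\ell^d$. So the matrix of $Q$ tends to $\operatorname{diag}(0,1)$ as $\ell\to\infty$.

Choose a simplex $K$ of the layer with a facet on the boundary of $[0,\ell]^d$. If $w\in\mathbb W$ is constant on $K$, it vanishes there, because one vertex is outside the cube. It then vanishes at two inner nodes with different values of $\chi$, so $w=0$. Thus the map $w\mapsto\nabla w|_K$ has a left inverse $\Gamma\in\mathbb R^{2\times d}$ in the chosen basis. Put $a_0=|K|^{-1}\Gamma^T\hat A\Gamma$ and $b_0=|K|^{-1}\Gamma^T\hat B\Gamma$ on $K$, and zero elsewhere. Their stiffness matrices on $\mathbb W$ are $\hat A$ and $\hat B$. ∎

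**Theorem 4 (Sharpness of Theorems 1 and 2).** *Let $d\ge2$ and $\kappa\ge1$, and allow matrix-valued coefficients.*

*(i) For every $k$ there are a uniform problem and a real $r_0\ne0$ for which GMRes with $\mathcal B$ has $\|r_k\|\ge\frac12\theta^k\|r_0\|$.*

*(ii) The eigenvalues of $\mathcal A\mathcal B^{-1}$ over all uniform problems are dense in $\Lambda_\kappa$.*

*(iii) If $\kappa>\kappa_*$, then $\tilde{\mathcal B}$ is singular for some uniform problem.*

*Proof.* For $q>0$ put
$$H=\begin{pmatrix}\cosh\rho&\sinh\rho\\\sinh\rho&\cosh\rho\end{pmatrix},\qquad D=\operatorname{diag}(1,\sqrt q),\qquad \hat A=DHD,\qquad\hat B=DH^{-1}D .$$
The eigenvalues of $H$ are $e^{\pm\rho}$, so Lemma 6 applies. With $z_j=\zeta_j/q$ and $Z_j=\operatorname{diag}(1,z_j)$,
$$q^{-2}\Delta(\zeta_1,\zeta_2)=\det(H+Z_1HZ_2)=2(1+z_1z_2)\cosh^2\rho-(1+z_1)(1+z_2)\sinh^2\rho . \tag{5.2}$$

(i) For $z_1=z_2=e^{2i\varphi}$, this equals $4e^{2i\varphi}(\cos^2\varphi-\cosh^2\rho\,\sin^2\varphi)$, which vanishes at $\varphi=\pm\omega$. As $q$ is arbitrary, $Z$ contains both rays $\arg\zeta=\pm2\omega$. Apply Lemma 5 with the map $\psi$ from the proof of Theorem 1.

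(ii) Using smaller values of $\rho$ in $H$, we reach all $\zeta\ne0$ with $2\omega\le|\arg\zeta|\le\pi/2$. The choice $\hat B=\hat A$ is admissible for every value of the parameter in $H$. It replaces $z_j$ by $-z_j$ in (5.2), and so reaches $\pi/2\le|\arg\zeta|<\pi$. Now use (3.2) and Lemma 4(i).

(iii) Take $q=\sqrt\gamma$, $\zeta_1=\gamma$ and $\zeta_2=1$. Then $z_1=e^{-2\beta}$ and $z_2=e^{2\beta}$, so (5.2) equals $4(1-\sinh^2\rho\,\sinh^2\beta)<0$. Apply Lemma 4(ii). ∎

**Corollary 1 (Worst-case iteration count for $\mathcal B$).** *Let $G_k$ be the supremum of $\|r_k\|/\|r_0\|$ over all $r_0$ and all problems in dimension $d$ with mismatch at most $\kappa$. Then $G_k^{1/k}\to\theta$. For fixed $\epsilon\in(0,\frac12)$, the least $k$ with $G_k\le\epsilon$ satisfies*
$$\log k=\frac\pi8\,\kappa^{1/4}\log(d+2)+O(\log\kappa)\qquad(\kappa\to\infty).$$

*Proof.* The limit follows from Theorems 1 and 4(i). They also place $k$ between constant multiples of $(1-\theta)^{-1}$ and $(1-\theta)^{-1}\log\frac1{1-\theta}$. Finally, $1/\omega=\frac12\kappa^{1/4}+O(\kappa^{-1/4})$, so $1-\theta\sim2(d+2)^{-\pi\kappa^{1/4}/8}$. ∎

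For $d=2$, formula (1.1) gives the following rounded values.

| $\kappa$ | $1$ | $2$ | $10^2$ | $10^4$ | $10^6$ |
|---|---|---|---|---|---|
| $\theta$ | $0.6$ | $0.604$ | $0.779$ | $0.9924$ | $1-6.4\cdot10^{-8}$ |

**Remark 1.** The first test problem of [15] has $\kappa=2$. At $\kappa=10^6$, ten million GMRes steps may fail to reduce the residual by a factor of four, although the condition number is below $2013$. By Theorem 1, conjugate gradients on the normal equations for $\mathcal A\mathcal B^{-1}$ need only $O(\kappa^{1/2}\log(1/\epsilon))$ steps. Matrices that separate these two methods are known [10]. Here an exponential separation occurs for a finite element system.

### 5.3 Scalar coefficients

**Theorem 5 (Failure without anisotropy).** *Let $d=2$ and $\kappa\ge2\cdot10^5$.*

*(i) For every $k$ there are a uniform problem with scalar coefficients and a real $r_0\ne0$ for which GMRes with $\mathcal B$ has*
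$$\|r_k\|\ge\tfrac12\tanh^k(\kappa^{1/4}/144)\,\|r_0\| .$$

*(ii) The matrix $\tilde{\mathcal B}$ is singular for some uniform problem with scalar coefficients.*

*Proof.* Fix $m>0$ and $s\ge0$, and put $\delta=\kappa^{-1/4}$. For integers $\ell\ge5$, consider two interlocking combs and a rectangle:
$$\begin{aligned}
S_1&=\big([0,1]\times[0,4\ell-1]\big)\cup\bigcup_{j=0}^{\ell-1}[0,\ell-2]\times[4j,4j+1],\\
S_2&=\big([\ell-1,\ell]\times[0,4\ell-1]\big)\cup\bigcup_{j=0}^{\ell-1}[2,\ell]\times[4j+2,4j+3],\\
S_3&=[0,\ell]\times[4\ell,4\ell+\lceil2m\ell\rceil].\end{aligned}$$
These sets are disjoint and connected, and they contain all nodes of their bounding rectangle. Put $c=1$ on them and outside that rectangle enlarged by one in each direction. Put $c=0$ elsewhere. A function in $\mathbb W$ is then given by its three constant values $x_1,x_2,x_3$.

The squares
$$[2,3]\times[1,2],\qquad[0,1]\times[4\ell-1,4\ell],\qquad[\ell-1,\ell]\times[4\ell-1,4\ell]$$
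join $S_1$ to $S_2$, $S_1$ to $S_3$, and $S_2$ to $S_3$. On them, let $a_0/(2\ell^2)$ take the values $s,\delta,\delta^{-1}$ and let $b_0/(2\ell^2)$ take the values $s,\delta^{-1},\delta$. Elsewhere let $a_0=b_0=0$.

Up to $O(\ell)$, the three sets have $2\ell^2$, $2\ell^2$ and $2m\ell^2$ nodes, and $4\ell^2$ mesh edges join $S_1$ to $S_2$. Only $O(\ell)$ other edges leave any of the sets. By (2.2), $Q$ is one ninth of the graph Laplacian of the mesh. Dividing by $2\ell^2$ and letting $\ell\to\infty$, we obtain a scalar model with quadratic forms
$$\bar M:\ x_1^2+x_2^2+mx_3^2,\qquad \hat Q:\ \tfrac29(x_1-x_2)^2,$$
$$\hat A:\ s(x_1-x_2)^2+\delta(x_1-x_3)^2+\delta^{-1}(x_2-x_3)^2,$$
and $\hat B=J\hat AJ$, where $J$ exchanges $x_1$ and $x_2$. Working in these unnormalized coordinates changes $\Delta$ only by a positive factor.

Multiply the second block row and the second block column in $\Delta$ by $J$. The diagonal blocks become $\pm\hat A$. The off-diagonal blocks become symmetric matrices with forms
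$$2x_1x_2+mx_3^2+\tfrac29(1-\zeta_j)(x_1-x_2)^2 .$$
Put $y=1/(m+2)\in(0,\frac12)$, $\sigma=1-2y$ and $w_j=\frac29(1-\zeta_j)-y$. In the variables $\xi_1=x_1-x_3$, $\xi_2=x_2-x_3$, $\xi_3=x_3+y(\xi_1+\xi_2)$, these forms are
$$(m+2)\xi_3^2+2\sigma\xi_1\xi_2+w_j(\xi_1-\xi_2)^2,$$
and $\hat A$ does not involve $\xi_3$. The variable $\xi_3$ contributes the factor $-(m+2)^2$ to the determinant. Since $n=3$, $\Delta(\zeta_1,\zeta_2)$ is a positive multiple of
$$\det\begin{pmatrix}E&T(w_1)\\T(w_2)&-E\end{pmatrix},\qquad
E=\begin{pmatrix}\delta+s&-s\\-s&\delta^{-1}+s\end{pmatrix},\qquad
T(w)=\begin{pmatrix}w&\sigma-w\\\sigma-w&w\end{pmatrix}. \tag{5.3}$$

(i) For $w_1=w_2=w$, (5.3) equals $\det(T(w)-iE)\det(T(w)+iE)$. The first factor is
$$(w-is)\big(2\sigma-i(\delta+\delta^{-1})\big)-(1+\sigma^2).$$
It vanishes at
$$\zeta=1-\tfrac92(y+w_*+is),\qquad w_*=\frac{1+\sigma^2}{2\sigma-i(\delta+\delta^{-1})} .$$
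We have $|w_*|\le2\delta$ and $0\le\operatorname{Re}w_*\le4\delta^2<\frac1{18}$. As $y$ varies, $\operatorname{Re}\zeta$ therefore covers $[\frac12,\frac34]$. Varying $s$ and taking conjugates, we see that scalar models reach every point of the two half-strips
$$\Sigma=\{\tfrac12\le\operatorname{Re}\zeta\le\tfrac34,\ |\operatorname{Im}\zeta|\ge9\delta\}.$$

The domain $\mathbb C\setminus\Sigma$ is simply connected, and its boundary in the sphere is locally connected. Let $\psi$ be its Riemann map, normalized by $\psi(0)=1$ and $\psi(\vartheta)=\gamma=\frac14$ with $\vartheta>0$. By Carathéodory's continuity theorem, $\psi$ extends continuously to the closed disc. By Koebe's theorem,
$$(1-|t|^2)|\psi'(t)|\le4\operatorname{dist}(\psi(t),\Sigma);$$
see [12] for both results.

The curve $\psi([0,\vartheta])$ crosses the gap between the half-strips. This gap has length $\frac14$, and its points are within $9\delta$ of $\Sigma$. Hence
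$$\operatorname{artanh}\vartheta=\int_0^\vartheta\frac{dt}{1-t^2}\ge\int_0^\vartheta\frac{|\psi'(t)|\,dt}{4\operatorname{dist}(\psi(t),\Sigma)}\ge\frac1{144\delta}.$$
Lemma 5 gives (i).

(ii) Take $s=0$, $m=10$, $\zeta_1=\frac14$ and $\zeta_2=1$. Then $\sigma=\frac56$ and $w_1=-w_2=\frac1{12}$. Since $\det E=1$, (5.3) equals
$$1+\operatorname{tr}\big(E^{-1}T(w_1)E^{-1}T(w_2)\big)+\det T(w_1)\det T(w_2)=\frac1{144}\Big(\frac{1226}3-\kappa^{1/2}-\kappa^{-1/2}\Big)<0 .$$
Lemma 4(ii) completes the proof. ∎

## 6 Conclusions

For linear elements and matrix-valued coefficients, the mismatch $\kappa$ and the dimension determine the worst case of mass lumping. The preconditioner with two lumped mass matrices is always invertible. Its worst-case GMRes factor is (1.1), which approaches one exponentially fast in $\kappa^{1/4}$. The preconditioner with one lumped mass matrix changes fewer entries of the system, yet it can be singular as soon as $\kappa$ exceeds (1.2).

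In the GMRes lower bounds, the problem depends on the number of steps, and the individual coefficients have high contrast. We do not claim that the constants for scalar coefficients are optimal. Inexact application of the preconditioners by multigrid is not covered.
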